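\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5 pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \bf Worst-Case Complexity of Balanced Shares Allocation}

\vspace{5pt}

{\Large \bf with Symmetric Excess Penalties in Monotone Games}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study monotone games with joint constraints in which a regulator repeatedly
assigns resource shares, penalizes excess use, and observes the resulting Nash
equilibria. Suppose that the shares add up to the available amounts, and that each
penalty depends only on the player's excess and is symmetric in the resources.
We prove that after $N$ rounds the gap of the master variational inequality can
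remain of order $MR/\sqrt{N}$, where $M$ bounds the shadow prices and $R$ bounds the
initial distance to optimal shares. The regulator may be randomized and may choose
nonsmooth or nonconvex penalties adaptively. The hard games have three players and
polynomially many resources in $N$. Rigid quotas already attain this order, so such
penalties cannot improve the dimension-free worst-case rate. In contrast, the
quadratic penalty gives $O(MR/N)$ if the trial shares need not add up to the available
amounts, or if the players interact only through the joint constraints.
\end{abstract}

\section{Introduction} \label{s1}

Games whose players draw on common resources have been studied for a long time; see
\cite{Ros65,FK10}. In such a game, player $i=1,\ldots,l$ selects
$x_i\in X_i\subseteq\mathbb{R}^{n_i}$, receives the utility $f_i(x)$, where
$x\in X=X_1\times\dots\times X_l$, and uses the amounts $h_i(x_i)\in\mathbb{R}^m$ of
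$m$ resources. The feasible profiles form the set
$$
D=\Big\{x\in X \ \Big| \ \sum_{i=1}^l h_i(x_i)\le b\Big\}.
$$
A {\em normalized equilibrium} is a point $x^*\in D$ with $\Phi(x^*,x)\ge0$ for all
$x\in D$, where
$$
\Phi(x,x')=\sum_{i=1}^l\big[f_i(x)-f_i(x_{-i},x'_i)\big]
$$
is the Nikaido--Isoda bi-function and $(x_{-i},x_i')$ is $x$ with its $i$-th block
replaced by $x_i'$.

Independent players can be led to such a point by splitting $b$ into quotas
$u_1,\ldots,u_l$, as in Kornai--Lipt\'ak decomposition \cite{KL65}. Konnov
\cite{Kon16} showed that suitable quotas are given by a set-valued master variational
inequality (VI for short). In \cite{Kon20} he replaced the quotas with the charges
$\tau\varphi(h_i(x_i)-u_i)$, the main example being
$\varphi(v)=\frac12\|[v]_+\|^2$, where $[v]_+$ is the positive part of $v$. The
regulator tries various partitions of $b$, observes the Nash equilibria, and increases
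$\tau$. For monotone $\Phi$ and Lipschitz $\varphi'$ the new master mapping is
single-valued and co-coercive, so faster methods apply to it for each fixed $\tau$.
This leaves open whether the whole process needs fewer rounds than the quota method,
and how much could be gained from a better function $\varphi$, a better schedule for
$\tau$, or a better master algorithm.

The known bounds do not decide this question. For smooth monotone games, Jordan, Lin and
Zampetakis \cite{JLZ22} reach accuracy $\delta$ with $\tilde O(1/\delta)$ gradient
evaluations, both by a quadratic penalty method and by an augmented Lagrangian method.
Rates of penalty schemes for strongly monotone games are given in \cite{TLB26}. These
methods evaluate utility gradients at points of their own choice, which our regulator
cannot do. Lower bounds on coordination rounds for price-directive decomposition in
optimization appear in \cite{GK96}. The classical $1/\sqrt N$ bound of \cite{NY83}
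concerns subgradient evaluations, which correspond to rigid quotas. The bounds in
\cite{Dia20,PR22} concern one fixed mapping or resolvent, and do not cover a change of
$\tau$ or $\varphi$. The closest model is that of Woodworth and Srebro \cite{WS16}, who
allow proximal steps with arbitrary parameters and centers. Their bound for nonsmooth
convex problems has order $1/N$.

In this paper, we determine the optimal dimension-free rate when the trial shares are
{\em balanced}, i.e.\ add up to $b$, and each penalty is a symmetric function of the
player's excess. In terms of the price bound $M$ and the radius $R$ defined below, every
such regulator leaves a gap of at least $MR/(200\sqrt{N+1})$ after $N$ rounds, with
probability at least $1/3$, in some monotone game with three players and $O(N^{12})$
resources (Theorem \ref{thm:1}). Both rigid quotas and the quadratic penalty attain
$MR/\sqrt N$. The quadratic penalty attains $O(MR/N)$ once we drop either the balance of
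the trial shares or the interaction between the utilities (Theorem \ref{thm:2}). Hence in
games the method of \cite{Kon20} with its standard penalty is quadratically slower, in
the worst case, than a multiplier-type method that asks the players to solve problems
of the same form.

Our proof uses a chain of hidden directions with small offsets, as in \cite{NY83},
together with random directions and a safeguard against large queries, as in
\cite{WS16,CDHS20}. The new element is the way in which the chain resists all these
penalties at once. With balanced shares, a weak penalty causes a large total excess, and
this excess switches the hidden part of the game off. A strong penalty keeps the
players near their shares, and then a skew-symmetric interaction lets at most one new
direction become active.

\section{Regulation by Shares and Penalties} \label{s2}

We begin with the class of games.

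{\bf (A1)} {\em The sets $X_i$ are convex and closed, each $f_i$ is continuous and
concave in $x_i$, the components of each $h_i$ are convex, and $D\neq\emptyset$. The
bi-function $\Phi$ is monotone: $\Phi(x,x')+\Phi(x',x)\le0$ on $X\times X$.}

{\bf (A2)} {\em For all $u\in\mathbb{R}^{ml}$ and $\tau>0$, the game on $X$ with
utilities $f_i(x)-\frac\tau2\|[h_i(x_i)-u_i]_+\|^2$ has a Nash equilibrium.}

Write $h(x)=(h_1(x_1),\ldots,h_l(x_l))$. We call $\lambda\in\mathbb{R}^{ml}_+$ a
{\em price vector} for $x\in X$ if
$$
\Phi(x,x')+\langle\lambda,h(x')-h(x)\rangle\ge0\quad\forall x'\in X,
$$
that is, if $x$ is a Nash equilibrium when player $i$ pays
$\langle\lambda_i,h_i(x_i)\rangle$. For $u\in\mathbb{R}^{ml}$, let $T(u)$ consist of all
$t=-\lambda$ such that $\lambda$ is a price vector for some $x$ with $h(x)\le u$ and
$\langle\lambda,u-h(x)\rangle=0$. For these $t$ and $x$,
\begin{equation}\label{eq:1}
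\Phi(x,x')\ge\langle t,u'-u\rangle\quad\mbox{whenever } x'\in X,\ h(x')\le u'.
\end{equation}
Adding two such inequalities shows that $T$ is monotone. Set
$$
U=\Big\{u\in\mathbb{R}^{ml} \ \Big| \ \sum_{i=1}^l u_i=b\Big\},\qquad
U_R=\{u\in U \ | \ \|u-u^0\|\le R\},
$$
where $u^0=(b/l,\ldots,b/l)$. The master VI of \cite{Kon16,Kon20} asks for $u^*\in U$
and $t^*\in T(u^*)$ with
\begin{equation}\label{eq:2}
\langle t^*,u-u^*\rangle\ge0\quad\forall u\in U.
\end{equation}
By (\ref{eq:1}), the associated profile is a normalized equilibrium.

{\bf (A3)} {\em VI (\ref{eq:2}) has a solution in $U_R$. For each $u\in U_R$, the set
$T(u)$ is nonempty and its elements have norm at most $M$.}

We measure the error of a partition $\hat u\in U$ by the usual restricted gap function
$$
\Delta(\hat u)=\sup\{\langle t,\hat u-u\rangle \ | \ u\in U_R,\ t\in T(u)\}.
$$
It is non-negative on $U$ and vanishes at the solutions of (\ref{eq:2}). By
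(\ref{eq:1}), $\Delta(\hat u)\le\sup_{x\in D}\Phi(x,\hat x)$ for every $\hat x\in X$ with
$h(\hat x)\le\hat u$. Thus a lower bound on $\Delta$ also bounds the dual gap of every
profile that respects the final shares.

A function $\varphi:\mathbb{R}^m\to[0,+\infty]$ is a {\em symmetric excess penalty} if
$\varphi(0)=0$, $\varphi(v)=\varphi([v]_+)$ for all $v$, and $\varphi$ is invariant under
permutations of the coordinates. We require neither convexity nor continuity. Examples
are $\tau\|[v]_+\|_p^q$ with $p\ge1$ and $q>0$, all sums $\sum_j\psi([v_j]_+)$ with
$\psi\ge0$ and $\psi(0)=0$, and the rigid quota, which equals $0$ for $v\le0$ and
$+\infty$ otherwise. The definition in \cite{Kon20} also admits functions that
distinguish the resources or depend on unused shares. Our lower bound does not cover
those.

A {\em regulator} knows $X_i$, $h_i$, $b$, $M$, $R$ and $N$, but not the utilities. In
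round $k=1,\ldots,N$ it announces shares $u^k\in\mathbb{R}^{ml}$ and symmetric excess
penalties $\varphi^k_1,\ldots,\varphi^k_l$. The {\em reply} is the whole, possibly empty,
set of Nash equilibria of the game on $X$ with utilities
\begin{equation}\label{eq:3}
f_i(x)-\varphi^k_i(h_i(x_i)-u^k_i),\quad i=1,\ldots,l,
\end{equation}
each listed with all its price vectors. After round $N$ the regulator returns
$\hat u\in U$. Its decisions may depend arbitrarily on earlier replies and, measurably,
on a random seed. It is {\em balanced} if $u^k\in U$ for all $k$. The scheme of
\cite{Kon20} is balanced, whatever rules are used to select the trial partitions and
$\tau$.

\section{A Family of Three-Person Games} \label{s3}

Fix $N\ge1$ and set
$$
n=N+1,\quad L=100n,\quad \eta=1/L,\quad B=L^4,\quad K=L^{11},\quad \mu=LK.
$$
Let $\Omega$ be a set of $K$ elements and $W=\{1,\ldots,L\}\times\Omega$. The resources
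are indexed by $\kappa\in W\cup W'$, where $W'$ is a disjoint set of $\mu$ further
elements, so $m=2\mu$. Until the final rescaling in Theorem \ref{thm:1}, we use on
$\mathbb{R}^m$ the scalar product
$$
\langle y,y'\rangle=\mu^{-1}\sum_{\kappa}y(\kappa)y'(\kappa),
$$
and on $\mathbb{R}^{3m}$ the sum of three such products. Let $\mathbf 1\in\mathbb{R}^m$
be the vector of ones.

The game depends on sign functions
$\varepsilon_1,\ldots,\varepsilon_n:\Omega\to\{-1,1\}$. We call them {\em regular} if
\begin{equation}\label{eq:4}
\Big|\sum_{\omega\in A}\varepsilon_j(\omega)\Big|\le\eta K\quad\mbox{for all } j
\mbox{ and all sets } A=\Big\{\omega \ \Big| \
\sum_{i<j}\gamma_i\varepsilon_i(\omega)>\rho\Big\},
\end{equation}
where $\gamma_i$ and $\rho$ are arbitrary reals. Define $c,e_j\in\mathbb{R}^m$ by
$$
c(\alpha,\omega)=\alpha/L,\quad e_j(\alpha,\omega)=\varepsilon_j(\omega)
\quad\mbox{on } W;\qquad c=4,\quad e_j=0\quad\mbox{on } W'.
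$$
Let $H(t)=t^2/(2B)$ for $|t|\le B$ and $H(t)=|t|-B/2$ otherwise. Put
$$
\theta(y)=\mu^{-1}\sum_{\kappa\in W}H(y(\kappa)),\qquad g_0(y)=-2\theta(y),
$$
$$
g_j(y)=\mu^{-1}\sum_{\kappa\in W}\big(B-|y(\kappa)-Be_j(\kappa)|\big),\quad j=1,\ldots,n.
$$
All the functions $g_j$ are concave. If $\chi$ denotes the projection onto $[-B,B]^m$,
then for $j\ge1$
\begin{equation}\label{eq:5}
g_j(y)=\langle e_j,\chi(y)\rangle-\theta_0(y),\qquad
\theta_0(y)=\mu^{-1}\sum_{\kappa\in W}[\,|y(\kappa)|-B]_+\le\theta(y).
\end{equation}

Vectors in $\mathbb{R}^{n+1}$ are indexed by $0,\ldots,n$. Set $\sigma(p)=\sum_{j=0}^np_j$,
$$
P=\{p\in\mathbb{R}^{n+1}_+ \ | \ \sigma(p)\le1\},\qquad
P_k=\{p\in P \ | \ p_j=0 \mbox{ for } j>k\},
$$
$r_0=-1$, and $r_j=2-j/n$ for $j\ge1$. Define a skew-symmetric matrix $S$ by
$$
(Sp)_0=0,\qquad (Sp)_j=\sum_{1\le i<j}p_i-\sum_{i>j}p_i,\quad j\ge1.
$$

The strategies of the three players are
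$$
x_1=(y_1,z),\quad x_2=(y_2,p),\quad x_3=(y_3,q),
$$
where $y_i\in\mathbb{R}^m$, $z,q\in\mathbb{R}^{n+1}$ and $p\in P$. We take $h_i(x_i)=y_i$
and $b=0$. The utilities are
\begin{align*}
f_1&=\langle c,y_1\rangle+a_{12}-a_{31},\\
f_2&=\langle c,y_2\rangle+r^\top p-a_{12}-a_{32},\\
f_3&=\langle c,y_3\rangle+a_{31}+a_{32},
\end{align*}
with the pairwise transfers
\begin{align*}
a_{12}&=\sum_{j=0}^np_j\big(g_j(y_1)+z_j\big)+7\sigma(p)\langle\mathbf 1,y_1\rangle,
\qquad a_{31}=q^\top z,\\
a_{32}&=7\sigma(p)\langle\mathbf 1,y_3\rangle-7\sigma(q)\langle\mathbf 1,y_2\rangle
+2p^\top Sq.
\end{align*}

To describe the equilibria, we introduce the functions
$$
\psi_2(p,y)=\psi_3(p,y)=\langle c+7\sigma(p)\mathbf 1,y\rangle,\qquad
\psi_1(p,y)=\psi_2(p,y)+\sum_{j=0}^np_jg_j(y),
$$
and the quantities
\begin{equation}\label{eq:6}
s=7\langle\mathbf 1,y_1+y_2+y_3\rangle,\qquad
w_j=g_j(y_1)+s-r_j+4(Sp)_j,\quad j=0,\ldots,n.
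\end{equation}
Each $\psi_i(p,\cdot)$ is $\mu^{-1}$ times a sum of concave functions of the single
coordinates $y(\kappa)$. The slopes of these functions
\begin{equation}\label{eq:7}
\mbox{lie in } (0,\,3+7\sigma(p)] \mbox{ for } \kappa\in W
\quad\mbox{and equal } 4+7\sigma(p) \mbox{ for } \kappa\in W',
\end{equation}
since the terms $p_jg_j$ together change a slope by at most $2\sigma(p)$.

\begin{lemma}\label{lm:1}
A profile $x$ is a Nash equilibrium for shares $u$ and symmetric excess penalties
$\varphi_i$ if and only if

(a) $q=p$ and $z_j=7\langle\mathbf 1,y_2\rangle+2(Sp)_j$ for all $j$;

(b) $y_i$ maximizes $\psi_i(p,y)-\varphi_i(y-u_i)$ over $y\in\mathbb{R}^m$ for $i=1,2,3$;

(c) $w^\top p\le w^\top p'$ for all $p'\in P$.

\noindent A vector $\lambda$ is a price vector for $x$ if and only if (a) and (c) hold
and each $\lambda_i$ is a supergradient of $\psi_i(p,\cdot)$ at $y_i$.
\end{lemma}
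{\bf Proof.} Each player's problem splits into a problem in $y_i$ and a linear problem in
the other variable. Optimality of $z$ means $q=p$. Optimality of $q$ means
$z_j-7\langle\mathbf 1,y_2\rangle+2(S^\top p)_j=0$ for all $j$, which is the rest of (a).
Under (a) we have $\partial f_2/\partial p_j=-w_j$, so optimality of $p$ is (c), and the
problems in $y_i$ are those in (b). The same argument with linear charges gives the last
assertion; the supergradients are positive by (\ref{eq:7}). \QED

\begin{proposition}\label{pro:1}
If the signs are regular, the game satisfies {\bf (A1)}--{\bf (A3)} with $M=25$ and
$R=8\sqrt n$, and
\begin{equation}\label{eq:8}
\Delta(\hat u)\ge1-\langle e_n,\hat u_1\rangle\quad\forall\hat u\in U.
\end{equation}
\end{proposition}
{\bf Proof.} The function $f_1$ is concave in $x_1$ because $p\ge0$, while $f_2$ and
$f_3$ are affine in $x_2$ and $x_3$, respectively. Each transfer depends on two
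players and enters their utilities with opposite signs. The other terms depend only on the
player's own strategy. Hence $\Phi(x,x')+\Phi(x',x)=0$. Also $0\in D$, so {\bf (A1)} holds.

For the quadratic penalty, (\ref{eq:7}) allows us to restrict the problem in (b) to
$y\ge u_i$, where it is strongly concave. Its solution is unique and bounded uniformly in
$p$, hence continuous in $p$. Then (c) becomes a VI with a continuous mapping on the convex
compact set $P$, and has a solution. This proves {\bf (A2)}.

All price vectors are positive, so complementarity in the definition of $T(u)$ forces
$y_i=u_i$. For these $y_i$, condition (c) is again solvable, and $T(u)\ne\emptyset$. The
entries of $\lambda_1$ on $W$ are at most $10$, those of $\lambda_2$ and $\lambda_3$ on $W$
are at most $8$, and all entries on $W'$ are at most $11$. Thus
$\|\lambda\|^2\le100+2\cdot64+3\cdot121<25^2$.

Applying (\ref{eq:4}) to the sets $\{\varepsilon_i>0\}$ and $\{-\varepsilon_i>0\}$ gives
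$|\langle e_i,e_j\rangle|\le2\eta$ for $i<j$. Since $\|e_j\|=1$, the Gram matrix of
$e_1,\ldots,e_n$ has eigenvalues at least $0.98$. Given $\beta\in[0,6]^n$, there is
therefore a vector $y$ in their span with
$$
\langle e_j,y\rangle=\beta_j,\qquad \|y\|^2\le37n,\qquad \max_\kappa|y(\kappa)|\le7n<B.
$$
The last bound holds because the coefficient vector of $y$ has Euclidean norm at most
$7\sqrt n$. The point $u(\beta)=(y,-y/2,-y/2)$ lies in $U_R$. At this point $s=0$,
$g_j(y)=\beta_j$ for $j\ge1$, and $w_0=1-\|y\|^2/B>0$.

First take $\beta_j=r_j$ and $p=0$. Then $w_j=0$ for $j\ge1$, so (c) holds and
$-(c,c,c)\in T(u(\beta))$. This vector is orthogonal to $U$. Hence $u(\beta)$ solves
(\ref{eq:2}), and {\bf (A3)} holds.

Next take $\beta_j=r_j+4$ for $j<n$, $\beta_n=r_n=1$, and $p=(0,\ldots,0,1)$. Again $w_j=0$
for $j\ge1$, so (c) holds. The prices are $\lambda_2=\lambda_3=c+7\cdot\mathbf 1$ and
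$\lambda_1=\lambda_2+e_n$. For $\hat u\in U$ we obtain
$\Delta(\hat u)\ge\langle\lambda,u(\beta)-\hat u\rangle=\langle e_n,y-\hat u_1\rangle$,
which is (\ref{eq:8}). \QED

\section{Lower Bound for Balanced Shares} \label{s4}

For $1\le k\le N$, we call a partition $u\in U$ {\em $k$-blind} if
$$
|\langle e_j,\chi(u_1)\rangle|\le\eta\quad\mbox{for } j=k,\ldots,n.
$$
We will show that the reply to such a partition reveals no direction beyond $e_k$. The
main step is the following inequality.

\begin{lemma}\label{lm:2}
Let the signs be regular, let $u\in U$ be $k$-blind, and let $k<j\le n$. Suppose that
$p\in P_j$ and that $y_1,y_2,y_3$ satisfy (b) for some symmetric excess penalties. Then
$$
w_j>\min\{0,w_0,w_{j-1}\}.
$$
\end{lemma}
{\bf Proof.} We assume that $w_j\le\min\{0,w_0\}$ and prove that $w_j>w_{j-1}$. Write
$$
v=y_1-u_1,\quad V=\max_{\kappa\in W}v(\kappa),\quad \theta=\theta(y_1),\quad
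\xi_i=\langle e_i,\chi(y_1)\rangle.
$$

{\em Step 1. The total excess controls $V$.} The penalties at the maximizers are finite,
since $\varphi_i(0)=0$. Raising a negative entry of $y_i-u_i$ to zero leaves the penalty
unchanged and increases $\psi_i$. Hence $y_i\ge u_i$ for all three players.

Exchanging two entries of $v$ also leaves the penalty unchanged. If
$v(\kappa)>v(\kappa')$ with $\kappa\in W$ and $\kappa'\in W'$, this exchange would
increase $\psi_1$ by (\ref{eq:7}). Therefore $v\ge V$ on $W'$. Since $u_1+u_2+u_3=0$,
\begin{equation}\label{eq:9}
s=7\sum_{i=1}^3\langle\mathbf 1,y_i-u_i\rangle\ge7V.
\end{equation}

{\em Step 2. The excess is small.} By blindness, $|\xi_j|\le\eta+V$. Also $(Sp)_j\ge0$
because $p\in P_j$, and $r_j\le2-\eta$. Now (\ref{eq:5}) and (\ref{eq:6}) give
\begin{equation}\label{eq:10}
s-V-\theta-2\le w_j\le\min\{0,\ s-2\theta+1\}.
\end{equation}
Thus $\theta\le V+3$, and (\ref{eq:9}) yields $7V\le s\le V+\theta+2\le2V+5$. We conclude
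that $V\le1$ and $\theta\le4$.

{\em Step 3. The excess is ordered almost like the prices.} Let
$$
Z=\{\kappa\in W \ | \ |y_1(\kappa)|>\eta B/4\},\qquad \zeta=c+\sum_{i=1}^np_ie_i.
$$
On $Z$ we have $H(y_1(\kappa))\ge L^2/32$. As $\theta\le4$ and $L\ge200$, it follows that
$|Z|\le128\mu/L^2\le\eta\mu$.

For $\kappa\in W\setminus Z$, the segment $u_1(\kappa)+[0,1]$ lies in
$[-\eta B/2,\eta B/2]$. On this segment the term $p_0g_0$ has slope at most $\eta$ in
absolute value, so the slope of $\psi_1$ in the coordinate $\kappa$ is within $\eta$ of
$\zeta(\kappa)+7\sigma(p)$. Since no exchange of entries of $v$ increases $\psi_1$,
\begin{equation}\label{eq:11}
v(\kappa)<v(\kappa')\ \Longrightarrow\ \zeta(\kappa)\le\zeta(\kappa')+2\eta
\qquad(\kappa,\kappa'\in W\setminus Z).
\end{equation}

{\em Step 4. The displacement along a hidden direction is small.} Fix $i\in\{j-1,j\}$
and put
$$
\pi_i=\sum_{i'\ge i}p_{i'},\qquad \zeta'=c+\sum_{1\le i'<i}p_{i'}e_{i'},
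$$
so that $|\zeta-\zeta'|\le\pi_i$ entrywise. For $t\in[0,1]$ let
$A_t=\{\kappa\in W \ | \ v(\kappa)>t\}$. Let $\rho$ be the minimum of $\zeta$ on
$A_t\setminus Z$. If this set is empty, take $\rho=2$, which bounds $\zeta$ on $W$. By
(\ref{eq:11}),
$$
\zeta\ge\rho \ \mbox{ on } A_t\setminus Z,\qquad
\zeta\le\rho+2\eta \ \mbox{ on } W\setminus(A_t\cup Z).
$$
Hence, outside $Z$, the sets $A_t$ and $A'=\{\kappa\in W \ | \ \zeta'(\kappa)>\rho\}$ can
differ only where
$$
\rho-\pi_i\le\zeta'(\kappa)\le\rho+\pi_i+2\eta.
$$
For fixed $\omega$, the values $\zeta'(\alpha,\omega)$ form a progression with step $1/L$,
so at most $(2\pi_i+2\eta)L+1$ of them lie in this interval. Counting $Z$ as well, we see
that $A_t$ and $A'$ differ in at most $(2\pi_i+4\eta)\mu$ points.

For fixed $\alpha$, the section of $A'$ is a set of the form (\ref{eq:4}) for the index
$i$. Thus $|\sum_{\kappa\in A'}e_i(\kappa)|\le\eta\mu$. As $0\le v\le1$ on $W$, we obtain
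$$
|\langle e_i,v\rangle|=\Big|\int_0^1\mu^{-1}\sum_{\kappa\in A_t}e_i(\kappa)\,dt\Big|
\le2\pi_i+5\eta.
$$
The vector $\chi(y_1)-\chi(u_1)-v$ vanishes on $W\setminus Z$ and has entries in $[-1,0]$
on $Z$. Since $i\ge k$, blindness gives
\begin{equation}\label{eq:12}
|\xi_i|\le2\pi_i+7\eta.
\end{equation}

{\em Step 5. The skew-symmetric term dominates.} We have $\pi_j=p_j$ and
$$
\pi_{j-1}=p_{j-1}+p_j=(Sp)_j-(Sp)_{j-1}.
$$
By (\ref{eq:5}), (\ref{eq:6}) and (\ref{eq:12}),
$$
w_j-w_{j-1}=\xi_j-\xi_{j-1}+\frac1n+4(p_{j-1}+p_j)\ge\frac1n-14\eta>0.
$$
This proves the lemma. \QED

We define the {\em $k$-th truncated reply} as the set of profiles satisfying (a), (b) and

(c$_k$) $p\in P_k$ and $w^\top p\le w^\top p'$ for all $p'\in P_k$,

\noindent each listed with all triples of supergradients of $\psi_i(p,\cdot)$ at $y_i$.
None of these conditions involves $\varepsilon_{k+1},\ldots,\varepsilon_n$.

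\begin{lemma}\label{lm:3}
If the signs are regular and $u\in U$ is $k$-blind, then for all symmetric excess
penalties the reply coincides with the $k$-th truncated reply.
\end{lemma}
{\bf Proof.} The minimum of $w^\top p'$ over $P$ is $w_*=\min\{0,w_0,\ldots,w_n\}$. If (c)
holds, then $p_j>0$ implies $w_j=w_*$. Suppose that (a)--(c) hold and $p\notin P_k$.
Applying Lemma \ref{lm:2} to the largest $j$ with $p_j>0$ gives $w_j>w_*$, a
contradiction. Hence (c$_k$) holds.

Conversely, let (a), (b) and (c$_k$) hold. Lemma \ref{lm:2} applies to every $j>k$, and
induction on $j$ gives $w_*=\min\{0,w_0,\ldots,w_k\}$. So (c) holds. The assertion now
follows from Lemma \ref{lm:1}. \QED

\begin{theorem}\label{thm:1}
Let $N\ge1$, $M,R>0$, $l=3$, $b=0$ and $m=2(100(N+1))^{12}$. For every balanced regulator
that makes $N$ rounds with symmetric excess penalties, there is a game satisfying
{\bf (A1)}--{\bf (A3)} in which
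$$
\Delta(\hat u)\ge\frac{MR}{200\sqrt{N+1}}
$$
with probability at least $1/3$. In particular, the inequality holds with certainty if the
regulator is deterministic.
\end{theorem}
{\bf Proof.} We first work in the normalization of Section \ref{s3}, where $M=25$,
$R=8\sqrt n$, and the claimed bound equals $1$. Choose all the signs
$\varepsilon_j(\omega)$ uniformly, independently of each other and of the seed. Consider
the auxiliary run in which the regulator receives the $k$-th truncated reply in round
$k$. If its rules are undefined for some history, extend them by any balanced choice. In
this run $u^k$ depends only on the seed and $\varepsilon_1,\ldots,\varepsilon_{k-1}$, and
$\hat u$ is independent of $\varepsilon_n$.

We use two standard facts; see \cite{DGL96}. By Hoeffding's inequality, if
$|a(\omega)|\le C$ for all $\omega$, then
$$
\Pr\Big\{\Big|\sum_{\omega}a(\omega)\varepsilon_j(\omega)\Big|>\eta K\Big\}
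\le2\exp\big(-\eta^2K/(2C^2)\big).
$$
By Sauer's lemma, half-spaces in dimension less than $n$ cut out at most $(K+1)^n$ subsets
of $K$ given points.

Conditioning on $\varepsilon_1,\ldots,\varepsilon_{j-1}$ for each $j$, we find that
(\ref{eq:4}) fails with probability at most $2n(K+1)^n\exp(-L^9/2)$. Next, for $j\ge k$,
$$
\langle e_j,\chi(u_1^k)\rangle=K^{-1}\sum_\omega a(\omega)\varepsilon_j(\omega),
$$
where the coefficients are independent of $\varepsilon_j$ and $|a(\omega)|\le B$. So the
probability that some $u^k$ is not $k$-blind is at most $2n^2\exp(-L/2)$. These two bounds
sum to less than $1/6$, since $L=100n\ge200$ and $(K+1)^n\le\exp(L^2)$. By symmetry of
$\varepsilon_n$, we have $\langle e_n,\hat u_1\rangle\le0$ with probability at least $1/2$.

Hence, with probability at least $1/3$, the signs are regular, each $u^k$ is $k$-blind,
and $\langle e_n,\hat u_1\rangle\le0$. By averaging, there is a fixed regular system of
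signs for which this event has probability at least $1/3$ over the seed. On this event,
Lemma \ref{lm:3} and induction on $k$ show that the true run coincides with the auxiliary
one. Proposition \ref{pro:1} then gives $\Delta(\hat u)\ge1$.

To pass to arbitrary $M$, $R$ and the standard scalar product, multiply each $h_i$ by
$R/(8\sqrt{n\mu})$ and each $f_i$ by $MR/(200\sqrt n)$. This change of units preserves
balance and the class of symmetric excess penalties. It turns the constants $25$ and
$8\sqrt n$ into $M$ and $R$, and multiplies $\Delta$ by $MR/(200\sqrt n)$. \QED

The strategy sets above are unbounded, and we verified solvability directly. The
convergence theorems in \cite[Section 4]{Kon20} use a coercivity condition, which holds
automatically for compact $X$. If the trial shares are bounded, this condition does not
remove the obstacle.

\begin{corollary}\label{cor:1}
If, in addition, all trial shares lie in a bounded set $U'\subset U$ fixed in advance,
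then the game in Theorem \ref{thm:1} can be taken with compact strategy sets.
\end{corollary}
{\bf Proof.} We again use the normalization of Section \ref{s3}. Choose $C$ so that the
entries of all vectors in $U'\cup U_R$ are less than $C-\mu B$ in absolute value. Impose
the bounds
$$
|y_i(\kappa)|\le C,\qquad -1\le q_j\le2,\qquad |z_j|\le14C+3.
$$
If $q_j<p_j$ at an equilibrium, then $z_j=14C+3$. This gives
$\partial f_3/\partial q_j>0$ and $q_j=2$, a contradiction. The case $q_j>p_j$ is excluded
in the same way. So $q=p$ is interior and (a) holds; conversely, the vector $z$ in (a)
satisfies the new bounds. Thus Lemma \ref{lm:1} remains true with each $\psi_i(p,\cdot)$
restricted to the box and with $\lambda\ge0$.

Condition {\bf (A2)} follows from compactness. For $u\in U_R$, the upper bounds are
inactive at any $y_i\le u_i$. Hence the prices are positive, $y_i=u_i$ is interior, and
$T(u)$ is unchanged. So Proposition \ref{pro:1} remains true.

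In Lemma \ref{lm:2} we still have $y_i\ge u_i$. The trivial bound $|\xi_j|\le B$ gives
(\ref{eq:10}) with $B$ in place of $V$, whence $s\le2B+5$. All entries of $v$ are then at
most $\mu B$, so every exchange used in that proof stays in the box. The rest of the
argument is unchanged. \QED

\section{Sharpness of the Bound} \label{s5}

We now show that the order in Theorem \ref{thm:1} is attained, and that the theorem fails
without balance or without interaction. The methods used here are known: the averaged
projection method \cite{Bru77}, the averaged backward-backward method \cite{Pas79},
Douglas--Rachford splitting \cite{LM79} with an ergodic estimate as in \cite{HY12}, and
accelerated minimization after smoothing \cite{Nes05}. We include the short proofs in our
error measure.

Suppose the regulator announces $u\in\mathbb{R}^{ml}$ and the penalty
$\frac\tau2\|[\cdot]_+\|^2$. For any resulting equilibrium $x$, the vector
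$\lambda=\tau[h(x)-u]_+$ is a price vector for $x$; see \cite[Section 3]{Kon20}. The point
$v=u+\lambda/\tau$ satisfies $h(x)\le v$ and $\langle\lambda,v-h(x)\rangle=0$, so
$-\lambda\in T(v)$. Monotonicity of $T$ gives
\begin{equation}\label{eq:13}
\langle t,v-u'\rangle\le\langle\lambda,u'-v\rangle\quad\forall u'\in U_R,\ t\in T(u').
\end{equation}
We write $\lambda^k$ and $v^k$ for these vectors in round $k$, and $\Pi_A$ for the
projection onto a set $A$. The operator $Q$ replaces each block of a vector in
$\mathbb{R}^{ml}$ with the mean of its $l$ blocks. All the methods start from $u^1=u^0$.

\begin{theorem}\label{thm:2}
Let {\bf (A1)}--{\bf (A3)} hold, with arbitrary $l$ and $m$.

(i) With rigid quotas, the balanced rule $u^{k+1}=\Pi_{U_R}(u^k-t^k/\tau)$, where
$t^k\in T(u^k)$ and $\tau=M\sqrt N/R$, gives $\Delta(\hat u)\le MR/\sqrt N$ for
$\hat u=N^{-1}\sum_{k=1}^Nu^k$.

(ii) With the quadratic penalty and the same $\tau$, the balanced rule
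$u^{k+1}=\Pi_U(v^k)$ gives the same bound for $\hat u=N^{-1}\sum_{k=1}^Nu^k$.

(iii) With the quadratic penalty and $\tau=M/R$, the unbalanced rule
$$
u^{k+1}=\Pi_U(v^k)-Q\lambda^k/\tau
$$
gives $\Delta(\hat u)\le MR/N$ for $\hat u=N^{-1}\sum_{k=1}^N\Pi_U(v^k)$.

(iv) If each $f_i$ depends only on $x_i$, then a balanced regulator with the quadratic
penalty achieves $\Delta(\hat u)\le2MR/(N+1)$.
\end{theorem}
{\bf Proof.} Shift the origin to $u^0$, so that $\Pi_U=I-Q$. Fix $u\in U_R$ and
$t\in T(u)$. In cases (i) and (ii) we have
\begin{equation}\label{eq:14}
\langle t,u^k-u\rangle\le\frac\tau2\big(\|u^k-u\|^2-\|u^{k+1}-u\|^2\big)+\frac{M^2}{2\tau}.
\end{equation}
In case (i) this follows from $\langle t,u^k-u\rangle\le\langle t^k,u^k-u\rangle$ and
$\|u^{k+1}-u\|\le\|u^k-t^k/\tau-u\|$. In case (ii), (\ref{eq:13}) gives
$$
\langle t,v^k-u\rangle\le\frac\tau2\big(\|u^k-u\|^2-\|v^k-u\|^2-\|v^k-u^k\|^2\big).
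$$
We add $\langle t,u^k-v^k\rangle\le M^2/(2\tau)+\frac\tau2\|v^k-u^k\|^2$ and use
$\|u^{k+1}-u\|\le\|v^k-u\|$. Averaging (\ref{eq:14}) over $k$ yields
$\Delta(\hat u)\le\tau R^2/(2N)+M^2/(2\tau)=MR/\sqrt N$.

In case (iii), put $\bar u=u+Qt/\tau$ and $d^k=\lambda^k/\tau$. Then $u^k=v^k-d^k$ and
$u^{k+1}=(I-Q)v^k-Qd^k$. Expanding separately in the kernel and the range of $Q$, and then
using (\ref{eq:13}), we obtain
\begin{align*}
\|u^k-\bar u\|^2-\|u^{k+1}-\bar u\|^2
&=\|(I-Q)d^k\|^2+\|Qv^k\|^2\\
&\quad+\frac2\tau\big(\langle\lambda^k,u-v^k\rangle-\langle t,Qv^k\rangle\big)\\
&\ge\frac2\tau\langle t,\Pi_U(v^k)-u\rangle.
\end{align*}
Since $\|\bar u\|^2\le R^2+M^2/\tau^2=2R^2$, averaging gives $\Delta(\hat u)\le MR/N$.

In case (iv), consider the convex value function
$$
F(v)=\inf\Big\{-\sum_{i=1}^l f_i(x_i) \ \Big| \ x\in X,\ h(x)\le v\Big\}
$$
and its Moreau envelope $F_\tau(u')=\inf_v\{F(v)+\frac\tau2\|v-u'\|^2\}$. By (\ref{eq:1}),
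$T(v)\subseteq\partial F(v)$. Hence $F$ is proper, and a round with shares $u^k$ returns
$\nabla F_\tau(u^k)=-\lambda^k$. This gradient is $\tau$-Lipschitz. By {\bf (A3)},
$$
F-M^2/(2\tau)\le F_\tau\le F\quad\mbox{on } U_R.
$$
The accelerated projected gradient method \cite[Theorem 4.4]{BT09} evaluates the gradient
at $N$ affine combinations of points of $U_R$, which belong to $U$. It returns
$\hat u\in U_R$ with $F_\tau(\hat u)-\min_{U_R}F_\tau\le2\tau R^2/(N+1)^2$. Therefore
$$
\langle t,\hat u-u\rangle\le F(\hat u)-F(u)\le\frac{M^2}{2\tau}+\frac{2\tau R^2}{(N+1)^2},
$$
and it remains to take $\tau=M(N+1)/(2R)$. \QED

Thus, under {\bf (A1)}--{\bf (A3)} and with no restriction on the number of resources,
balanced regulation with symmetric excess penalties needs $\Theta((MR/\delta)^2)$ rounds to
reach a gap $\delta$ with probability greater than $2/3$, as $\delta/(MR)\to0$. Rule (iii)
needs at most $\lceil MR/\delta\rceil$ rounds. Its update differs from (ii) only in that the
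players' mean excess in the last round is subtracted from every trial share. This removes
inequality (\ref{eq:9}), the only place where the lower bound uses the balance of the trial
shares.

\begin{thebibliography}{99}

\bibitem{BT09} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for
linear inverse problems, {\em SIAM J. Imaging Sci.} 2 (2009), 183--202.

\bibitem{Bru77} R.E. Bruck, On the weak convergence of an ergodic iteration for the solution
of variational inequalities for monotone operators in Hilbert space, {\em J. Math. Anal.
Appl.} 61 (1977), 159--164.

\bibitem{CDHS20} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding
stationary points I, {\em Math. Program.} 184 (2020), 71--120.

\bibitem{DGL96} L. Devroye, L. Gy\"orfi, G. Lugosi, {\em A Probabilistic Theory of Pattern
Recognition}, Springer, New York, 1996.

\bibitem{Dia20} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free
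monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872 (2020).

\bibitem{FK10} F. Facchinei, C. Kanzow, Generalized Nash equilibrium problems,
{\em Ann. Oper. Res.} 175 (2010), 177--211.

\bibitem{GK96} M.D. Grigoriadis, L.G. Khachiyan, Coordination complexity of parallel
price-directive decomposition, {\em Math. Oper. Res.} 21 (1996), 321--340.

\bibitem{HY12} B. He, X. Yuan, On the $O(1/n)$ convergence rate of the Douglas--Rachford
alternating direction method, {\em SIAM J. Numer. Anal.} 50 (2012), 700--709.

\bibitem{JLZ22} M.I. Jordan, T. Lin, M. Zampetakis, First-order algorithms for nonlinear
generalized Nash equilibrium problems, arXiv:2204.03132 (2022).

\bibitem{Kon16} I.V. Konnov, Shares allocation methods for generalized game problems with
joint constraints, {\em Set-Valued Var. Anal.} 24 (2016), 499--516.

\bibitem{Kon20} I.V. Konnov, Decomposable penalty method for generalized game problems with
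joint constraints, arXiv:2003.09707 (2020).

\bibitem{KL65} J. Kornai, T. Lipt\'ak, Two-level planning, {\em Econometrica} 33 (1965),
141--169.

\bibitem{LM79} P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear
operators, {\em SIAM J. Numer. Anal.} 16 (1979), 964--979.

\bibitem{NY83} A.S. Nemirovsky, D.B. Yudin, {\em Problem Complexity and Method Efficiency in
Optimization}, Wiley, New York, 1983.

\bibitem{Nes05} Yu. Nesterov, Smooth minimization of non-smooth functions,
{\em Math. Program.} 103 (2005), 127--152.

\bibitem{PR22} J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point
iterations, {\em Proc. 39th International Conference on Machine Learning}, 2022.

\bibitem{Pas79} G.B. Passty, Ergodic convergence to a zero of the sum of monotone operators
in Hilbert space, {\em J. Math. Anal. Appl.} 72 (1979), 383--390.

\bibitem{Ros65} J.B. Rosen, Existence and uniqueness of equilibrium points for concave
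$n$-person games, {\em Econometrica} 33 (1965), 520--534.

\bibitem{TLB26} T. Tatarenko, P. Latafat, A. Bemporad, A hierarchical variational inequality
approach to generalized Nash equilibrium seeking with nonlinear shared constraints,
arXiv:2611.10172 (2026).

\bibitem{WS16} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite
objectives, {\em Advances in Neural Information Processing Systems} 29, 2016.

\end{thebibliography}

\end{document}
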